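# Nearly Optimal Sample Complexity for Zero-Sum Nash Q-Learning by Equilibrium Transfer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium transfer lets Nash Q-learning back up any strategy profile whose transfer loss is at most a threshold $\tau$. Hu, Gao, and An bounded the effect of this freedom by an additive term $2\gamma\tau$. Their bound certifies accuracy $\varepsilon$ only when $\tau=O(\varepsilon/H)$, where $H=1/(1-\gamma)$. This paper shows that a larger, well-chosen loss saves samples. We study finite two-agent zero-sum Markov games with rewards in $[0,1]$, and we change only the choice of the profile that is backed up. Under synchronous sampling: 1) for every $\varepsilon\le1$, transferring equilibria from a running average of each state's games gives $\varepsilon$-accurate values and a stationary $\varepsilon$-Nash equilibrium, with high probability, from $\tilde O(H^3/\varepsilon^2)$ samples per state-action pair, with every loss at most $\varepsilon\sqrt H$ and 2) for large $H$ and small $\varepsilon$, every rule with loss at most $\varepsilon/H$, including exact Nash Q-learning, needs $\Omega(H^4/\varepsilon^2)$ samples per pair to estimate the values, for all deterministic learning rates, batch sizes, and averaging weights. The first rate is optimal for value estimation up to logarithms. It extends to independent asynchronous sampling.**

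***Index Terms*—Equilibrium transfer, Markov games, multiagent reinforcement learning (MARL), Nash Q-learning, sample complexity.**

## I. Introduction

Equilibrium-based MARL treats the values learned in each state as a one-shot game and backs up the payoff of an equilibrium of that game [2]–[4]. Since solving these games is expensive, Hu, Gao, and An [1] proposed equilibrium transfer. A stored profile may be backed up whenever no agent gains more than $\tau$ by deviating from it. Under saddle-point and Pareto-dominance assumptions, their main theorem states that the resulting operator satisfies

$$\|P_tQ-P_t\hat Q\|\le\gamma\|Q-\hat Q\|+2\gamma\tau. \tag{1}$$

They conclude that learning converges when the threshold tends to zero.

However, (1) gives no convergence rate, and it treats transfer purely as a source of error. Over the horizon $H=1/(1-\gamma)$, its last term accumulates to $2\gamma\tau H$. This suggests keeping $\tau$ below $\varepsilon/H$, so that the learner imitates exact Nash Q-learning. Yet exact backups use samples poorly. Even with one agent and standard learning rates, they need about $H^4/\varepsilon^2$ samples per state-action pair [7], whereas the statistical limit is $H^3/\varepsilon^2$ [6].

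The first contribution of this paper shows that this gap persists throughout the regime certified by (1). For $\tau\le\varepsilon$, every transfer rule needs $\Omega(H^3\varepsilon^{-2}\min\{H,\varepsilon/\tau\})$ synchronous samples per pair (Theorem 1). No deterministic choice of learning rates, batches, or iterate averaging avoids this.

The second and main contribution is a transfer rule that closes the gap in two-agent zero-sum games (Theorem 2). Each state stores the running average of its games and backs up a blend of two successive equilibria of that average. The blend is chosen so that the backed-up payoffs telescope. For any $0<\tau\le\sqrt H$, with high probability, every loss is at most $\tau$ and the averaged table has error at most $\tau/\sqrt H$ after $\tilde O(H^4/\tau^2)$ synchronous samples per pair. The rule reads only the state's own games. It uses no transition model and adds no correction term to the update.

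Table I summarizes the results. Algorithms with other updates already reach the rate $H^3/\varepsilon^2$ in related settings (Section IV). What is new is that the Nash Q recursion itself can reach it, and that it needs a transfer loss to do so.

**TABLE I.** Worst-case synchronous samples per pair for the best transfer rule (large $H$, small $\varepsilon$)

| Permitted loss | Samples for $\varepsilon$-accurate values |
|---|---|
| $0\le\tau\le\varepsilon/H$ | $\tilde\Theta(H^4/\varepsilon^2)$ |
| $\varepsilon/H\le\tau\le\varepsilon$ | $\Omega(H^3/(\varepsilon\tau))$ |
| $\tau\ge\varepsilon\sqrt H$ | $\tilde\Theta(H^3/\varepsilon^2)$ |

Section II fixes the model, and Section III presents the algorithm and the theorems. Section IV compares earlier work, and Section V concludes. All proofs are in the Appendix.

## II. Multiagent Reinforcement Learning

### A. Preliminaries

*Definition 1 (Zero-Sum Markov Game):* There is a finite state set $S$, and two agents have finite action sets in each state. Let $\mathcal Z$ be the set of state-action pairs $z=(s,a,b)$. At $z$, agent 1 receives $R(z)\in[0,1]$, agent 2 receives $-R(z)$, and the next state has law $P(\cdot|z)$. The discount rate is $\gamma\in(0,1)$.

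For a matrix $U$ and a mixed profile $(x,y)$, write $U(x,y)=x^\top Uy$, and let $\operatorname{val}U$ be the minimax value. For a table on $\mathcal Z$, these operations act state by state. The operator

$$\mathcal TQ=R+\gamma P\operatorname{val}Q$$

is a $\gamma$-contraction. Its fixed point $Q^*$ is the equilibrium value table, and $V^*=\operatorname{val}Q^*$ is the value of the game [5]. Norms are maximum norms. Products and inequalities of tables are entrywise, and tildes on $O$ and $\Theta$ hide logarithms.

*Definition 2 (Transfer Loss [1]):* The loss of $(x,y)$ in $U$ is

$$\max\Big\{\max_aU(a,y)-U(x,y),\ \ U(x,y)-\min_bU(x,b)\Big\}.$$

### B. Nash Q-Learning With Transfer

Learning starts from $Q_0=0$ and proceeds in rounds. In round $k$, a *transfer rule* selects a profile $\sigma_k(s)$ for each state. Put $v_k(s)=Q_k(s,\sigma_k(s))$.

The round then has $m_k$ trials, independent of each other and of the past. Each trial samples pair $z$ with probability $\mu(z)>0$. If it does, it reveals the reward and a successor $s'\sim P(\cdot|z)$. The update, with $\alpha_k\in[0,1]$, is

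$$Q_{k+1}(z)=Q_k(z)+\frac{\alpha_k}{m_k}\sum_{\text{samples of }z}\big(R(z)+\gamma v_k(s')-Q_k(z)\big). \tag{2}$$

All $Q_k$ and $v_k$ take values in $[0,H]$. Write $\mu_0=\min_z\mu(z)$. Two cases are of particular interest.

1) *Asynchronous sampling:* each trial samples one pair. With $m_k=1$ and losses at most $\tau$, (2) is the iteration defined by (6) and Definition 7 of [1], with independent visits.
2) *Synchronous sampling:* $\mu\equiv1$, so the number of trials is the number of samples per pair.

## III. Transfer From Averaged Games

### A. Analysis of Small-Loss Transfer

If the profile is chosen arbitrarily, an error of order $\tau H$ is unavoidable. Consider synchronous sampling in one state, where only agent 1 has a choice, between rewards $1$ and $1-\tau$. Always backing up the second action has loss at most $\tau$ and limiting error $\gamma\tau H$. Any better dependence on $H$ must therefore come from the choice of profile.

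A small threshold leaves too little choice. It forces the agent to follow whichever action has the more favorable sampling noise.

**Theorem 1:** Let $H\ge100$, $0<\varepsilon\le10^{-4}H$, and $0\le\tau\le\varepsilon$. There is a four-state zero-sum game with the following property under synchronous sampling, with successors independent across pairs. Run (2) for $K$ rounds with any deterministic $\alpha_k$ and $m_k$. Use any rule with losses at most $\tau$; it may know the game, but not the current or future trials. Let $\hat Q$ be any deterministic convex combination of $Q_0,\dots,Q_K$. If $\mathbb E\|\hat Q-Q^*\|\le\varepsilon$, then

$$\sum_{k<K}m_k\ \ge\ 10^{-11}\,\frac{H^3}{\varepsilon^2}\,\min\Big\{H,\frac\varepsilon\tau\Big\},$$

where $\varepsilon/0=\infty$.

### B. Averaged Transfer

*1) Averaged Game:* Given rates $\beta_k\in(0,1]$, set $M_0=0$ and

$$M_{k+1}=(1-\beta_k)M_k+\beta_kQ_k. \tag{3}$$

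Each state $s$ stores an equilibrium $(x_k,y_k)$ of $M_k(s)$. We omit $s$ when it is fixed.

*2) Transferred Profile:* We want the average of the backed-up payoffs to equal the value of the averaged game. This requires

$$\operatorname{val}M_{k+1}=(1-\beta_k)\operatorname{val}M_k+\beta_kv_k. \tag{4}$$

The next lemma shows that a blend of the old and new equilibria always has the required payoff.

**Lemma 1:** Define $v_k$ by (4), and put $D_k=Q_k-M_k$ and $u_k=v_k-\operatorname{val}M_k$. In every state,

$$Q_k(x_k,y_{k+1})\le v_k\le Q_k(x_{k+1},y_k),\qquad D_k(x_k,y_{k+1})\le u_k\le D_k(x_{k+1},y_k). \tag{5}$$

Hence $Q_k(\sigma^\theta)=v_k$ for some $\theta\in[0,1]$, where

$$\sigma^\theta=\big((1-\theta)x_k+\theta x_{k+1},\ \ \theta y_k+(1-\theta)y_{k+1}\big).$$

This profile has loss at most $4\|D_k\|$ in the current game $Q_k(s)$.

*3) Learning Algorithm:* Finding $\theta$ requires solving one scalar equation of degree at most two.

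> **Algorithm 1: Nash Q-Learning With Averaged Transfer**
>
> Set $Q_0=M_0=0$ and store any profile in each state. For $k=0,1,\dots$:
>
> 1. Form $M_{k+1}$ by (3).
> 2. In each state, keep the stored profile if it is an equilibrium of $M_{k+1}(s)$. Otherwise compute one. Call the result $(x_{k+1},y_{k+1})$.
> 3. If $\beta_k=1$, take $\sigma_k(s)=(x_{k+1},y_{k+1})$. Otherwise take the profile $\sigma^\theta$ of Lemma 1.
> 4. Run the trials and update $Q_k$ by (2).

Both cases of step 3 satisfy (4). A round with $\beta_k=1$ is a round of exact Nash Q-learning.

*4) Theoretical Analysis:* Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $c=1/500$, let $C$ be a sufficiently large absolute constant, and put

$$L=C\ln\frac{2H|\mathcal Z|}{\mu_0\varepsilon\delta},\qquad\eta=\frac{c^2\varepsilon^2}{H^2L}.$$

Choose any integer $1\le m\le1/\eta$, and set

$$m_k=m,\qquad\alpha_k=\alpha=\eta m,\qquad\lambda=\frac{\alpha\mu_0}H,\qquad\varrho=1-\frac\lambda{10}.$$

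Let $J$ be the least integer with $\varrho^J\le c\lambda\varepsilon/H^2$. Run $4J$ rounds with

$$\beta_k=1\quad(k\le J),\qquad\beta_k=\max\{\varrho^{k-J},\lambda\}\quad(k>J). \tag{6}$$

To extract policies, put $p_k=H(1-\lambda)^{k-3J}$ for $3J\le k\le4J$. Let $\hat x(s)=x_k(s)$ for an index in this range maximizing $\operatorname{val}M_k(s)-p_k$. Let $\hat y(s)=y_k(s)$ for an index minimizing $\operatorname{val}M_k(s)+p_k$. Both can be maintained online, so the algorithm stores $O(|\mathcal Z|)$ numbers.

**Theorem 2 (Main Theorem):** Let $\tau=\varepsilon\sqrt H$. In every game of Definition 1, with the sampling of Section II-B and the parameters above, the following hold with probability at least $1-\delta$.

1) Every profile backed up by Algorithm 1 has transfer loss at most $\tau$.
2) $\|M_{4J}-Q^*\|\le\varepsilon=\tau/\sqrt H$.
3) From every initial state, neither agent gains more than $\varepsilon$ by deviating from the stationary profile $(\hat x,\hat y)$.

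The number of trials is

$$O\!\left(\frac{H^3L^2}{\mu_0\varepsilon^2}\right).$$

At most $4J$ equilibria are computed per state. For $m=\lfloor1/\eta\rfloor$, this number is $O(HL/\mu_0)$.

The rule also converges under the usual conditions on learning rates.

**Proposition 1:** Let $\alpha_k\in(0,1]$ be deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Let $m_k=1$ and $\beta_k=\alpha_k\mu_0/H$. Then, almost surely, $Q_k\to Q^*$, $M_k\to Q^*$, and the transfer losses tend to zero.

Littman's reduction [4] carries the value guarantee to general-sum games. As in [1], a *saddle point* is a Nash equilibrium at which no agent is hurt when the others deviate.

**Corollary 1:** Consider a finite $n$-agent discounted Markov game with rewards in $[0,1]$. Suppose it has a stationary equilibrium, with tables $Q_1^*,\dots,Q_n^*$, that plays a saddle point of $(Q_1^*(s),\dots,Q_n^*(s))$ in each state. Let each agent run Algorithm 1 on its own rewards, treating the other agents as one minimizer. With the sampling and parameters of Theorem 2, and $\delta/n$ in place of $\delta$, all agents estimate their tables $Q_i^*$ within $\varepsilon$ with probability at least $1-\delta$.

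Here each agent uses its own profile, and its loss is measured in its own two-sided game. Assumptions 3 and 4 of [1], which concern the games met during learning, are not needed.

### C. Discussion

For large $H$ and small $\varepsilon$, estimating $Q^*$ requires $\Omega(H^3/\varepsilon^2)$ samples per pair even with one agent [6]. Theorem 2 matches this up to logarithms when $\mu\equiv1$. Taking $\delta=\varepsilon/H$ gives expected error at most $2\varepsilon$, so Theorems 1 and 2 are directly comparable. Step 1 of the proof of Theorem 2 also gives the $\tilde O(H^4/\varepsilon^2)$ bound for exact backups in Table I.

The one-pair-per-step version assumes independent visits, which is stronger than the exploration assumption of [1]. A trajectory that merely visits every pair infinitely often can still supply synchronous rounds. Hold $Q_k$ fixed until each pair has been visited $m$ more times, and use its first $m$ new successors. For each pair these are independent draws from $P(\cdot|z)$, and the proof of Theorem 2 needs no independence across pairs.

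## IV. Related Work

Convergence proofs for equilibrium-based MARL [1], [3], [4] rest on contraction arguments such as those of Szepesvári and Littman [8]. Li *et al.* [7] established the $H^4$ dependence of synchronous Q-learning, with a lower bound for constant and rescaled linear rates. The game in Theorem 1 builds on their use of tied actions. Theorem 1 covers all deterministic schedules, batches, averaged outputs, and inexact backups. Iterate averaging alone is efficient under a regularity condition on the optimal policy [9]. Theorem 2 needs no such condition.

The closest algorithm is the mirror descent value iteration of Kozuno *et al.* [10]. In a single-agent problem, its unregularized form backs up a difference of maxima of accumulated tables, which is the one-agent case of (4). They prove near-optimal sample complexity when $\varepsilon$ is at most an inverse power of $H$. Related noise averaging appears in speedy Q-learning [11] and in the recursive variance reduction of Mou *et al.* [12], which also treats zero-sum games. Playing equilibria of accumulated matrices was studied by Cardoso *et al.* [13], and (5) is a finite-difference form of the marginal value inequalities of Mills [14]. The present paper realizes (4) by a product profile with controlled transfer loss, in simultaneous-move games and for all $\varepsilon\le1$.

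Other methods reach $H^3/\varepsilon^2$ by leaving the recursion (2). Zhang *et al.* [15] estimate the model of a zero-sum game. Wainwright [16] uses control variates for one agent, and Sidford *et al.* [17] do so for turn-based games with $\varepsilon<1$. For one agent, larger $\varepsilon$ is treated in [18] and [19]; no claim is made here about that range. Our proof uses the total-variance idea of [6], and the policy extraction adapts the monotonicity technique of [17].

## V. Conclusion

This paper strengthens the convergence theory of equilibrium transfer in zero-sum games in two ways.

1) In the regime where (1) certifies accuracy $\varepsilon$, synchronous Nash Q-learning with deterministic schedules needs $H$ times more samples than the statistical limit, whichever profiles it uses.
2) With loss at most $\varepsilon\sqrt H$ and $\varepsilon\le1$, the same recursion reaches that limit up to logarithms. With large batches, it computes only $\tilde O(H)$ equilibria per state.

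The smallest threshold that permits the optimal rate lies between $\varepsilon$ and $\varepsilon\sqrt H$, up to logarithms. Locating it remains open, as does the analysis of undelayed updates along a Markovian trajectory.

## Appendix

### A. Proof of Lemma 1

Optimality gives $M_{k+1}(x_{k+1},y_k)\ge\operatorname{val}M_{k+1}$ and $M_k(x_{k+1},y_k)\le\operatorname{val}M_k$. Substitute these into

$$\beta_kQ_k=M_{k+1}-(1-\beta_k)M_k,\qquad\beta_kD_k=M_{k+1}-M_k.$$

This gives the upper bounds in (5). The lower bounds follow in the same way from $(x_k,y_{k+1})$. The intermediate value theorem supplies $\theta$.

Both $M_k$ and $M_{k+1}$ are within $\|D_k\|$ of $Q_k$. Thus $x_k$, $x_{k+1}$, and their mixtures secure $\operatorname{val}Q_k-2\|D_k\|$ in $Q_k$. Mixtures of $y_k$ and $y_{k+1}$ concede at most $\operatorname{val}Q_k+2\|D_k\|$. The loss is at most the difference. ∎

### B. The Averaged Dynamics

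Put $\hat\alpha_k(z)=\alpha_k\mu(z)$. Write (2) as

$$Q_{k+1}=(1-\hat\alpha_k)Q_k+\hat\alpha_k(R+\gamma Pv_k+\xi_k),$$

where $\xi_k$ is bounded and has conditional mean zero. Define

$$r_k=\mathcal TM_k-M_k,\qquad\zeta_k=\beta_kD_k/\hat\alpha_k-r_k.$$

**Lemma A.1:** The following identities hold:

$$M_{k+1}=(1-\hat\alpha_k)M_k+\hat\alpha_k(\mathcal TM_k+\zeta_k), \tag{7}$$

$$D_{k+1}=(1-\hat\alpha_k)D_k+\hat\alpha_k(\gamma Pu_k+\xi_k-\zeta_k), \tag{8}$$

$$\zeta_{k+1}=(1-\beta_k)\zeta_k+\beta_k\xi_k-\Big(\frac{\beta_k}{\hat\alpha_k}-\frac{\beta_{k+1}}{\hat\alpha_{k+1}}\Big)D_{k+1}. \tag{9}$$

*Proof:* We have $M_{k+1}-M_k=\beta_kD_k=\hat\alpha_k(r_k+\zeta_k)$, which is (7). Subtracting this from

$$Q_{k+1}-Q_k=\hat\alpha_k(r_k+\gamma Pu_k-D_k+\xi_k)$$

gives (8). By (4), $r_{k+1}=r_k+\beta_k(\gamma Pu_k-D_k)$. Multiply (8) by $\beta_k/\hat\alpha_k$ and subtract this identity to obtain (9). ∎

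Thus $M_k$ performs value iteration at rate $\hat\alpha_k$, while its noise is averaged at rate $\beta_k$.

*Proof of Proposition 1:* The ratio $\beta_k/\hat\alpha_k$ does not depend on $k$, so the last term of (9) vanishes. In each entry,

$$\mathbb E[\zeta_{k+1}^2\mid\text{past}]\le(1-\beta_k)\zeta_k^2+O(\beta_k^2).$$

Since $\sum\beta_k^2<\infty$, supermartingale convergence shows that $\zeta_k^2$ converges and $\sum\beta_k\zeta_k^2<\infty$ almost surely. As $\sum\beta_k=\infty$, we get $\zeta_k\to0$.

Fix $t>0$. Once $\|\zeta_k\|\le t$, (7) gives

$$(\|M_{k+1}-Q^*\|-Ht)^+\le(1-\beta_k)(\|M_k-Q^*\|-Ht)^+.$$

Hence $M_k\to Q^*$ and $r_k\to0$. It follows that $D_k=(\hat\alpha_k/\beta_k)(r_k+\zeta_k)\to0$. Lemma 1 then bounds the losses. ∎

### C. Three Estimates

Use the parameters of Theorem 2, so that $\hat\alpha=\alpha\mu\in[\lambda H,1]$. For $v:S\to[0,H]$, define

$$\nu[v](z)=\gamma\operatorname{Var}_{P(\cdot|z)}(v),\qquad\nu=\nu[V^*].$$

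Then $\nu\le H^2$ and $\nu[v]\ge\nu/2-\|v-V^*\|^2$. For a table $G$, let $\max G$ be its largest entry.

**Lemma A.2:** For $v:S\to[0,H]$,

$$(R+\gamma Pv)^2\le H+\gamma P(v^2)-\nu[v]. \tag{10}$$

If $0\le\kappa\le1/(2H)$ and $G=U-Q^*+\kappa(Q^*)^2$ for a table $U$, then

$$\mathcal TU-Q^*+\kappa(Q^*)^2\le\gamma\max G+\kappa H-\kappa\nu. \tag{11}$$

*Proof:* Convexity gives $((1-\gamma)HR+\gamma Pv)^2\le H+\gamma(Pv)^2$, which is (10).

The map $t\mapsto t-\kappa t^2$ is concave and nondecreasing on $[0,H]$. Apply Jensen's inequality with agent 2's optimal strategy in $Q^*(s)$. This gives

$$\operatorname{val}U\le V^*-\kappa(V^*)^2+\max G.$$

Now apply $R+\gamma P$, and use (10) with $v=V^*$. ∎

**Lemma A.3:** Let $g_k>0$ satisfy $g_{k+1}\ge\varrho g_k$. Suppose that on an interval of indices starting at $k_0$,

$$G_k\le\tilde G_k+\kappa\nu+g_k,\qquad\tilde G_{k+1}\le(1-\hat\alpha)\tilde G_k+\hat\alpha(\gamma\max G_k-\kappa\nu+g_k).$$

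The second inequality is not required at the last index. If $\tilde G_{k_0}+\kappa\nu\le4Hg_{k_0}$, then $\max G_k\le5Hg_k$ throughout the interval.

*Proof:* Suppose $\tilde G_k+\kappa\nu\le4Hg_k$. Then $\max G_k\le(4H+1)g_k$. Since $\gamma(4H+1)+1\le4H-2$,

$$\tilde G_{k+1}+\kappa\nu\le(4H-2\hat\alpha)g_k\le4H(1-\lambda/2)g_k\le4Hg_{k+1}.$$

Induction completes the proof. ∎

**Lemma A.4:** Fix $z$ and deterministic numbers $d_j$. Put

$$\xi_j'=\xi_j\,\mathbf 1\{\|Q_j-Q^*\|+\|v_j-V^*\|\le d_j\}.$$

Let finitely many deterministic weights satisfy $0\le\omega_j\le\eta'm\mu(z)$, $\sum\omega_j\le1$, and $\sum\omega_jd_j^2\le\bar d^{\,2}$, where $\eta'L\le1/H$. With probability at least $1-2e^{-L}$,

$$\Big|\sum_j\omega_j\xi_j'(z)\Big|\le\sqrt{\eta'L}\,\Big(\frac{\nu(z)}{\sqrt H}+3\sqrt H+2\bar d\Big). \tag{12}$$

*Proof:* Each summand in (2) lies in $[-H,H]$ and equals

$$\gamma\big(V^*(s')-PV^*(z)\big)+\gamma(v_j-V^*)(s')-(Q_j-Q^*)(z).$$

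When the indicator is one, its second moment is at most $2\nu(z)+2d_j^2$. The indicator is known before the round. Taken trial by trial, the sum in (12) is therefore a martingale with increments at most $b=2H\eta'$ and predictable variance at most $V=2\eta'(\nu(z)+\bar d^{\,2})$.

Freedman's inequality [20] bounds its absolute value by $\sqrt{2VL}+2bL/3$, except with probability $2e^{-L}$. Now use $2\sqrt\nu\le\nu/\sqrt H+\sqrt H$ and $\eta'L\le1/H$. ∎

### D. Proof of Theorem 2

The definitions give $1/\lambda\le H^3L/(c^2\mu_0\varepsilon^2)$ and $J=O(L/\lambda)$. The stated counts of trials and equilibrium computations follow.

We apply Lemma A.4 to at most $9J|\mathcal Z|$ sums. For large enough $C$, we have $18J|\mathcal Z|e^{-L}\le\delta$. Work on the event that all these bounds hold.

We prove upper bounds on the errors. Lower bounds follow by exchanging the agents and replacing $R,Q_k,M_k,Q^*$ by $1-R,H-Q_k,H-M_k,H-Q^*$. This preserves (2)–(5) and $\nu$, and reverses the sign of the noise. The proof uses only that the initial table lies in $[0,H]$.

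Put $\kappa=\tau/(100H^2)$. Recall that $\tau\le\sqrt H$ and $\sqrt{\eta L}=c\tau/H^{3/2}$.

*Step 1 (Exact Rounds):* Let $e_k=\max\{\tau/20,\,2H\varrho^k\}$ and $g_k=e_k/(5H)$. We prove $\|Q_k-Q^*\|\le e_k$ for $k\le J$ by induction. Define

$$X_0=0,\qquad X_{k+1}=(1-\hat\alpha)X_k+\hat\alpha\xi_k. \tag{13}$$

If the claim holds before index $k$, then $\xi_j'=\xi_j$ for $j<k$, with $d_j=2e_j$. Moreover,

$$\sum_{j<k}\hat\alpha(1-\hat\alpha)^{k-1-j}e_j^2\le\frac{\hat\alpha\,e_k^2}{\varrho^2-1+\hat\alpha}\le\frac54e_k^2.$$

Lemma A.4, with $\eta'=\eta$ and $\bar d=3e_k$, gives

$$|X_k|\le c(100\kappa\nu+330g_k)\le\kappa\nu+g_k.$$

Take $G_k=Q_k-Q^*+\kappa(Q^*)^2$ and $\tilde G_k=G_k-X_k$. In these rounds $R+\gamma Pv_k=\mathcal TQ_k$. By (11) and $\kappa H\le g_k$, the recursion in Lemma A.3 holds. Its initial condition holds because $H+2\kappa H^2\le4Hg_0$. Hence $Q_k-Q^*\le e_k$, which completes the induction. In particular,

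$$\|Q_J-Q^*\|\le\tau/20.$$

*Step 2 (Transfer Loss):* Subtract $J$ from all round indices, including those of $p_k$. Now $\beta_k=\max\{\varrho^k,\lambda\}$, the final index is $3J$, and $\|Q_0-Q^*\|\le\tau/20$. Since $\beta_0=1$, redefining $M_0=Q_0$ does not change the run. We prove by induction that

$$\|M_k-Q^*\|\le\tau/4,\qquad\|D_k\|\le\tau/4\qquad(0\le k\le3J). \tag{14}$$

By (5), these bounds imply that $\|Q_k-Q^*\|$ and $\|v_k-V^*\|$ are at most $\tau/2$. We therefore use $d_j=\tau$ in Lemma A.4.

Restart $X$ from zero in (13). Starting from $Y_0=N_0=0$, define

$$Y_{k+1}=(1-\beta_k)Y_k+\beta_k\xi_k,\qquad N_{k+1}=(1-\hat\alpha)N_k+\hat\alpha Y_k,\qquad E_k=\zeta_k-Y_k.$$

The weights of the $\xi_j$ in $N_k$ are nonnegative and sum to at most one. The weight of $\xi_j$ is at most $\hat\alpha\beta_jA_j$, where

$$A_j=\sum_{i>j}\ \prod_{j<l<i}(1-\beta_l)=1+(1-\beta_{j+1})A_{j+1}.$$

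For large $j$, $A_j=1/\lambda$. Also $2/\beta_{j+1}-2/\beta_j\le1/5$. Backward induction gives $A_j\le2/\beta_j$, so each weight is at most $2\hat\alpha$.

Put $g=\tau/(20H)=5\kappa H$, and suppose (14) holds through index $k$. Lemma A.4, with $\eta'=2\eta$, bounds each of $|X_j|$ and $|N_j|$ by $100\sqrt2\,c(\kappa\nu+g)$. Thus

$$2|X_j|+|N_j|\le\kappa\nu+g\qquad(j\le k+1). \tag{15}$$

By (9),

$$E_{j+1}=(1-\beta_j)E_j-\frac{\beta_j-\beta_{j+1}}{\hat\alpha}D_{j+1},\qquad0\le\frac{\beta_j-\beta_{j+1}}{\hat\alpha}\le\frac{\beta_j}{10H}.$$

Since $\beta_0=1$, it follows that

$$\|E_j\|\le\tau/(40H)=g/2\qquad(1\le j\le k). \tag{16}$$

We now apply Lemma A.3 twice on the indices $1,\dots,k+1$, with constant $g$.

First take $G_j=M_j-Q^*+\kappa(Q^*)^2$ and $\tilde G_j=G_j-N_j$. The two required inequalities follow from (7), (11), (15), and (16). Since $M_1=Q_0$ and $N_1=0$,

$$\tilde G_1+\kappa\nu\le\tau/20+2\kappa H^2\le4Hg.$$

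Therefore $M_{k+1}-Q^*\le5Hg=\tau/4$.

For $D$, put $\tilde Q_j=Q_j-X_j$. It satisfies

$$\tilde Q_{j+1}=(1-\hat\alpha)\tilde Q_j+\hat\alpha(R+\gamma Pv_j),$$

so it stays in $[0,H]$. Take

$$G_j=D_j+2\kappa Q_j^2,\qquad\tilde G_j=D_j-X_j+N_j+2\kappa\tilde Q_j^2.$$

Since $|Q_j^2-\tilde Q_j^2|\le2H|X_j|$ and $4\kappa H\le1$, (15) gives $G_j\le\tilde G_j+\kappa\nu+g$.

The two upper bounds in (5) use the same profile, and $v_j\ge0$. Jensen's inequality therefore gives

$$u_j+2\kappa v_j^2\le G_j(x_{j+1},y_j)\le\max G_j.$$

Combine this with (8), (10), (16), and convexity of the square:

$$\tilde G_{j+1}\le(1-\hat\alpha)\tilde G_j+\hat\alpha\big(\gamma\max G_j+2\kappa H-2\kappa\nu[v_j]+g/2\big).$$

Here $2\nu[v_j]\ge\nu-\tau^2/2\ge\nu-H/2$. The bracket is thus at most $\gamma\max G_j-\kappa\nu+g$.

Finally, $D_1-X_1=\hat\alpha(\mathcal TQ_0-Q_0)$, so

$$\tilde G_1+\kappa\nu\le\tau/10+3\kappa H^2\le4Hg.$$

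Lemma A.3 gives $D_{k+1}\le\tau/4$. This proves (14). The exact rounds have zero loss, so Lemma 1 proves assertion 1.

*Step 3 (Value Error):* For $k\ge J$ we have $\beta_k=\lambda$, and (9) becomes

$$\zeta_k=(1-\lambda)^{k-J}\zeta_J+\sum_{j=J}^{k-1}\lambda(1-\lambda)^{k-1-j}\xi_j.$$

By (14), $\|\zeta_J\|\le\tau\le H$. The weights now permit $\eta'=\eta/H$ in Lemma A.4. Writing $\kappa'=c\varepsilon/H^2$, we obtain

$$|\zeta_k|\le\kappa'(\nu+6H)\qquad(2J\le k\le3J). \tag{17}$$

For $G_k=M_k-Q^*+\kappa'(Q^*)^2$, (7), (11), and (17) give

$$G_{k+1}\le(1-\hat\alpha)G_k+\hat\alpha(\gamma\max G_k+7\kappa'H).$$

In the shifted indices, $p_k=H(1-\lambda)^{k-2J}$. Induction yields $\max G_k\le7\kappa'H^2+p_k$. By symmetry,

$$\|M_k-Q^*\|\le7c\varepsilon+p_k\qquad(2J\le k\le3J). \tag{18}$$

Since $p_{3J}\le c\varepsilon$, assertion 2 follows.

*Step 4 (Policies):* Define

$$W=\max\Big\{0,\max_{2J\le k\le3J}(\operatorname{val}M_k-p_k)\Big\},\qquad U=R+\gamma PW,\qquad B=\kappa'(\nu+6H).$$

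Both $W$ and $U$ take values in $[0,H]$. By (18), $\|W-V^*\|\le9c\varepsilon$.

We claim that $M_k\le U+B+p_k$. At $k=2J$ this follows from $p_k=H$. The induction step follows from (7), (17), and $\operatorname{val}M_k\le W+p_k$.

Fix a state $s$ and an action $b$, and let a bar denote averaging over $a\sim\hat x(s)$. The claim and the definition of $\hat x$ give $W(s)\le\bar U+\bar B$; this is immediate if $W(s)=0$. Consequently,

$$W(s)^2\le\overline{U^2}+2H\bar B.$$

Put $\Phi=W+4\kappa'W^2$. Using (10), $\nu[W]\ge\nu/2-1$, and $8\kappa'H\le1$, we find

$$\Phi(s)\le\overline{R+\gamma P\Phi}+2\bar B+4\kappa'(H+1-\bar\nu/2)\le\overline{R+\gamma P\Phi}+20\kappa'H.$$

This holds for every $s$ and $b$. Iterating it shows that, against every opposing policy, $\hat x$ earns at least

$$\Phi-20\kappa'H^2\ge V^*-29c\varepsilon.$$

By symmetry, $\hat y$ concedes at most $V^*+29c\varepsilon$. Since $58c<1$, assertion 3 follows. ∎

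*Proof of Corollary 1:* At a saddle point, agent $i$'s strategy secures its equilibrium payoff against every joint action of the others. Their strategies also hold it to that payoff. The payoff is therefore $\operatorname{val}Q_i^*(s)$, so $Q_i^*=R_i+\gamma P\operatorname{val}Q_i^*$. Apply Theorem 2 to each agent and take a union bound. ∎

### E. Proof of Theorem 1

Put

$$h=\min\{H,\varepsilon/\tau\},\qquad q=h/H,\qquad n=\frac{hH^2}{(9600\varepsilon)^2}.$$

Then $1\le h\le n$ and $\tau\le\varepsilon/h$. It suffices to show that $T=\sum_{k<K}m_k\le nH/800$ implies $\mathbb E\|\hat Q-Q^*\|>\varepsilon$.

*Step 1 (The Game):* States $s_0$ and $s_1$ are absorbing, with rewards 0 and 1. States $s_2$ and $s_3$ have reward $1/2$. The only choice in the game belongs to agent 1, which has two identical actions at $s_3$.

Let $\pi$ put mass $1-q$ on $s_2$ and $q$ on $s_3$. From $s_2$, the successor has law $\pi$. From $s_3$, it is $s_0$ or $s_1$ with probability $1/(2h)$ each, and is otherwise drawn from $\pi$. Thus $Q^*=H/2$ at $s_2$ and $s_3$.

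Deterministically, $Q_k(s_0)=0$ and $Q_k(s_1)=H(1-\rho_k)$, where $\rho_k=\prod_{j<k}(1-\alpha_j/H)$. Define

$$\Gamma_k=Q_k(s_3,1)-Q_k(s_3,2),$$

$$w_k=\mathbb E\Big[(1-q)Q_k(s_2)+\frac q2\big(Q_k(s_3,1)+Q_k(s_3,2)\big)\Big]-\frac{Q_k(s_1)}2.$$

The loss constraint forces $v_k(s_3)$ to be at least the mean of the two entries plus $|\Gamma_k|/2-\tau$. Since $1-q/h=\gamma$, taking expectations in (2) gives

$$w_{k+1}\ge\big(1-\alpha_k(1-\gamma^2)\big)w_k+\alpha_k\gamma^2q\big(\tfrac12\mathbb E|\Gamma_k|-\tau\big).$$

Unrolling from $w_0=0$,

$$w_k\ge h'\sum_{j<k}\theta_{kj}\big(\tfrac12\mathbb E|\Gamma_j|-\tau\big), \tag{19}$$

where

$$h'=\frac{\gamma^2h}{1+\gamma}\in\Big[\frac h3,\frac h2\Big],\qquad\theta_{kj}=\alpha_j(1-\gamma^2)\prod_{j<l<k}\big(1-\alpha_l(1-\gamma^2)\big).$$

These weights satisfy $0\le\theta_{kj}\le2\alpha_j/H$ and $1-\rho_k\le\sum_j\theta_{kj}\le1$.

*Step 2 (Good Rounds):* Split the rounds into consecutive blocks, ending each block as soon as its learning rates sum to at least one. Every block has rate sum below two.

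Call a block *bad* if it has more than $n/2$ trials, or if the rates before it sum to less than $H/20$. There are at most $H/20+1+2T/n$ bad blocks, including the first. Call a round *good* if neither its block nor the preceding block is bad. In (19), the other rounds have total weight at most

$$\frac8H\Big(\frac H{20}+1+\frac{2T}n\Big)\le\frac12.$$

Hence the good rounds have weight at least $1/4$ whenever $\rho_k\le1/4$.

*Step 3 (Noise in a Good Round):* Fix a good round $j$. Index the earlier trials by $i$. Let $s_i'$ and $s_i''$ be the successors of the two actions at $s_3$, and let $v_{(i)}$ be the backup used in that trial. For deterministic weights $\omega_i\ge0$,

$$\Gamma_j=\gamma\sum_i\omega_i\big(v_{(i)}(s_i')-v_{(i)}(s_i'')\big).$$

Let $I$ consist of the trials from the start of the preceding block through round $j-1$. Then $|I|\le n$ and $\sum_{i\in I}\omega_i\ge1-e^{-1}>0.6$. For $i\in I$, we also have $v_{(i)}(s_1)\ge H(1-e^{-1/20})\ge H/21$.

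Let $f=\mathbf 1_{s_1}-\mathbf 1_{s_0}$ and $\chi_i=f(s_i')-f(s_i'')$. The $\chi_i$ are independent, identically distributed, and symmetric, with $|\chi_i|\le2$ and $\mathbb E\chi_i^2=2/h$. Write

$$v_{(i)}=\tfrac12v_{(i)}(s_1)(1+f)+\tilde v_i,$$

where $\tilde v_i$ vanishes at $s_0$ and $s_1$.

Exchange the two successors, and also exchange the labels $s_0$ and $s_1$. This preserves their law and $\chi_i$, but reverses the sign of $\tilde v_i(s_i')-\tilde v_i(s_i'')$. That difference therefore has mean zero given the past and all the $\chi$'s.

Put $t=\frac12\sqrt{h/n}$ and $Z=\sin(t\sum_{i\in I}\chi_i)$. Independence and symmetry give

$$\mathbb E|\Gamma_j|\ge\mathbb E[\Gamma_jZ]=\frac\gamma2\sum_{i\in I}\omega_iv_{(i)}(s_1)\,\mathbb E[\chi\sin(t\chi)]\,\big(\mathbb E\cos(t\chi)\big)^{|I|-1}.$$

Since $|t\chi|\le1$,

$$\mathbb E[\chi\sin(t\chi)]\ge\frac5{6\sqrt{hn}},\qquad\mathbb E\cos(t\chi)\ge1-\frac1{4n}.$$

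It follows that

$$\mathbb E|\Gamma_j|\ge\frac{0.99}2\cdot0.6\cdot\frac H{21}\cdot\frac5{6\sqrt{hn}}\cdot\frac34\ge\frac H{120\sqrt{hn}}=\frac{80\varepsilon}h.$$

*Step 4 (The Error):* If $\rho_k\le1/4$, (19) gives $w_k\ge h'(10\varepsilon/h-\tau)\ge3\varepsilon$. Otherwise $w_k\ge-\varepsilon$ and $H\rho_k>H/4$. In both cases,

$$w_k+H\rho_k\ge3\varepsilon.$$

The left side is the expectation of a fixed linear function of $Q_k-Q^*$. Its coefficients are $1-q$, $q/2$, $q/2$, and $-3/2$, whose absolute values sum to $5/2$. The inequality passes to every deterministic convex combination. Therefore $\mathbb E\|\hat Q-Q^*\|\ge6\varepsilon/5>\varepsilon$. ∎
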